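\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{A Pathwise Proof of Bounded Regret with a Synthetic Control Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When users with fixed and varied tastes return repeatedly to a recommender system, each of them explores on behalf of the others. The main result of Kang and Kumar is that, given a synthetic control oracle, their Counterfactual-UCB algorithm has bounded expected regret even if users arrive at rates of different orders. We give a short proof of this result. One random variable summarizes the reward noise, a second summarizes the arrivals, and a deterministic comparison bounds the number of wrong recommendations in terms of the two. The original regret bound contains an unspecified constant. We obtain that bound whenever the constant is at least an explicit threshold, and we show by example that some threshold is necessary.
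\end{abstract}

\section{Introduction}

A recommender system with heterogeneous users gets part of its exploration for free. An item that is a poor choice for one user is the favorite of another, who keeps supplying data about it. In linear contextual bandits with known features, this effect can keep the regret bounded in time \cite{hao,wu,papini}.

Kang and Kumar \cite{kk} replaced the known features by an oracle, modeled on synthetic control methods \cite{abadie}, that expresses one user's mean reward through those of other users. Their main result \cite[Proposition 1]{kk} is that the Counterfactual-UCB (CFUCB) algorithm has bounded expected regret. Their arrival condition allows one user to come exponentially more often than another.

Their argument, the only one we know for this result, sums the probability of a wrong recommendation over the arrivals of a user. That route meets three issues.
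\begin{enumerate}[wide,labelindent=0pt]
\item[\textit{Issue (1):}] The two kinds of confidence interval are analyzed separately, by tail bounds for fixed sample sizes. The algorithm, however, chooses adaptively both the sample sizes and the users it consults.
\item[\textit{Issue (2):}] At the $n$th arrival of a user, every user's intervals are charged a failure probability of $n^{-2}$. But an interval is calibrated to its owner's number of arrivals, which may be only of order $\ln n$.
\item[\textit{Issue (3):}] The sum is evaluated by conditioning on arrival times and on the validity of the intervals, and by inverting an inequality with the Lambert function.
\end{enumerate}

We bound the total number of wrong recommendations on each sample path, and take an expectation only at the end.
\begin{enumerate}[wide,labelindent=0pt]
\item[-] For issue (1), one union bound gives an integrable random variable $L$ that controls all empirical means at all sample sizes. One calculation then covers both kinds of interval.
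\item[-] For issue (2), the same $L$ serves every user in her own clock. A user may stop erring only after $e^{O(L)}$ arrivals, but she makes only $O(L)$ errors in that many arrivals.
\item[-] For issue (3), we compare two multiples of $\ln n$. Nothing is inverted and nothing is conditioned on the intervals.
\end{enumerate}

Section \ref{sec:prelim} recalls the result to be proved. Sections \ref{sec:model}, \ref{sec:alg} and \ref{sec:analysis} give the model, the algorithm and the analysis. Conclusions and related works follow. The proofs are in Section \ref{sec:proofs}. Section \ref{sec:examples}, on which the proofs do not depend, shows by examples why three points in the original statement must be made precise.

\section{Preliminaries}\label{sec:prelim}

\subsection{The bounded regret result for CFUCB}

In the notation of Section \ref{sec:model}, the bound of \cite[Proposition 1]{kk} for an opted-in user $j$ is
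\begin{equation}\label{eq:kk}
\E[\Reg_j(T)]\le\sum_{m\in M}\Delta_{j,m}\,\frac{\pi^2|A|}{6}\,\bigl(|M|+k\bigr).
\end{equation}
The proposition does not specify $k$. In its proof, $k$ is a constant supplied by an $O(n^{-2})$ hypothesis on arrivals, and any larger constant serves as well. We prove \eqref{eq:kk} for every such $k\ge k_0$, where $k_0$ is explicit and does not depend on $T$ or on the arrival processes. For the smallest constant allowed by the hypothesis, \eqref{eq:kk} can be false (Example \ref{ex:k}).

\subsection{Sub-Gaussian means}

A random variable $X$ is $1$-sub-Gaussian if $\E e^{\theta X}\le e^{\theta^2/2}$ for all real $\theta$. The mean $\overline X$ of $s$ independent such variables satisfies, for $x\ge0$,
\begin{equation}\label{eq:tail}
P(|\overline X|>x)\le 2e^{-sx^2/2};
\end{equation}
see \cite[Chapter 5]{ls}. The regret analysis uses no other concentration inequality.

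\section{The main model}\label{sec:model}

Let $A$ be a finite set of users and $M$ a finite set of at least two arms. The recommender serves, and observes the rewards of, the set $A_+\subseteq A$ of users who opt in.

\subsection{Rewards model and objective}

The $s$th pull of arm $m$ by user $j$ yields $Y_{j,m}(s)$. For each $(j,m)$, the variables $Y_{j,m}(s)-\mu_{j,m}$, $s\ge1$, are independent and $1$-sub-Gaussian. We write $\overline Y_{j,m}[s]$ for the mean of the first $s$ of these rewards.

The gaps are $\Delta_{j,m}=\max_{m'}\mu_{j,m'}-\mu_{j,m}$, and $A_m$ is the set of users whose unique optimal arm is $m$. If $N_{j,m}(T)$ counts the pulls of $m$ by $j$ up to time $T$, then
\[
\Reg_j(T)=\sum_{m\in M}\Delta_{j,m}N_{j,m}(T).
\]
In \cite{kk} the means follow a linear factor model with a $d$-dimensional representation. That model matters here only through the oracle.

\begin{assumption}[Synthetic control oracle]\label{as:oracle}
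When the algorithm submits $j\in A_+$, $m\in M$ and a set $E\subseteq A_+\setminus\{j\}$ of size $d$, the oracle returns $a\in\mathbb R^E$ with $\mu_{j,m}=\sum_{i\in E}a_i\mu_{i,m}$.
\end{assumption}

The oracle of \cite{kk} does this for sets of full rank, and the algorithm there presupposes an answer for each set it submits. Let $c_{j,m}>0$ be a constant bounding $\|a\|_1$ over these finitely many sets.

\subsection{User arrivals}

User $j$ arrives at times $S_j(1)<S_j(2)<\cdots$, and no two users arrive simultaneously. Let $F_j^{(n)}$ be the distribution function of $S_j(n)$, and let $N_j(t)$ count her arrivals up to $t$. For $\Delta_{j,m}>0$ and $i\in A_m$, put
\[
C=C_{j,m}=\frac{16c_{j,m}^2}{\Delta_{j,m}^2},\qquad
B=\sum_{m'\ne m}\frac{16}{\Delta_{i,m'}^2}.
\]
Let $q(x)=q_{ij,m}(x)$ be the largest root $y$ of
\[
y-B\ln y=C\ln(x/d).
\]
This is the function that \cite{kk} writes in Lambert form. If there is no root, we regard an inequality $N<q(x)$ as false. At any $y\ge1$ the left side is at most $y$, and it tends to infinity with $y$. Hence
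\begin{equation}\label{eq:q}
q(x)\ge C\ln(x/d)\quad\text{whenever } C\ln(x/d)\ge1 .
\end{equation}

\begin{assumption}\label{as:arrival}
There is a constant $k$ with the following property. For each $j\in A_+$ and each $m$ with $\Delta_{j,m}>0$, there are $d$ users $i\in A_+\cap A_m$, called the helpers of $(j,m)$, such that for all $n\ge1$
\begin{equation}\label{eq:arrival}
\int_0^\infty P\bigl(N_i(t)<q_{ij,m}(N_j(t))\bigr)\,dF_j^{(n)}(t)\le\frac{k}{n^2}.
\end{equation}
\end{assumption}

We call such a $k$ \emph{admissible}. Its existence is the finite $\limsup$ condition of \cite[Assumption 2]{kk}. We allow either of two readings of \eqref{eq:arrival}.
\begin{enumerate}
\item[(a)] The probability is conditional on $S_j(n)=t$. The arrival processes may then depend on one another in any way.
\item[(b)] The probability is unconditional, and the processes $N_i$ and $N_j$ are independent, as in the arrival models treated in \cite{kk}.
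\end{enumerate}
With an unconditional probability and dependent arrivals, the regret can be unbounded (Example \ref{ex:dep}).

The arrivals enter the analysis only through the next lemma.

\begin{lemma}\label{lem:Q}
Let $Q=Q_{j,m}$ be the least positive integer such that every helper $i$ of $(j,m)$ satisfies
\begin{equation}\label{eq:Q}
N_i(S_j(n))\ge C\ln\frac{n}{2d}-1\quad\text{for all }n\ge Q .
\end{equation}
Then $\E\ln Q\le1+\ln(1+6|A|\sqrt k)$.
\end{lemma}

\subsection{A condition on the number of users}

Kang and Kumar also show that a large random population is likely to contain $d$ users of every taste. This is not needed for the regret bound, but it too has a short proof.

\begin{theorem}\label{thm:pop}
Let $0<\gamma<1$, and let the users' optimal arms be independent and uniform on $M$. If $|A_+|\ge\frac32|M|d+2|M|\ln(|M|/\gamma)$, then with probability at least $1-\gamma$ we have $|A_+\cap A_m|\ge d+1$ for all $m$.
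\end{theorem}

The threshold in \cite{kk} is $|M|d+\max\{|M|d,\,4|M|\ln(|M|/\gamma)+4d\}$. It is larger than ours, since a maximum is at least an average.

\section{CFUCB algorithm}\label{sec:alg}

Consider the $n$th arrival of $j\in A_+$, and write $N_{i,m}$ for the pull counts just before the decision. For a set of users $E$ and weights $a$ with $\mu_{j,m}=\sum_{i\in E}a_i\mu_{i,m}$, put $s=\min_{i\in E}N_{i,m}$ and
\begin{equation}\label{eq:U}
U=\sum_{i\in E}a_i\overline Y_{i,m}[N_{i,m}]+\|a\|_1\sqrt{\frac{2\ln|E|+4\ln n}{s}} ,
\end{equation}
with $U=+\infty$ if $s=0$. The algorithm uses two cases of \eqref{eq:U}.

\smallskip
\noindent\textit{\textbf{Self-experience bound.}} Take $E=\{j\}$ and $a_j=1$.

\smallskip
\noindent\textit{\textbf{Counterfactual bound.}} Take for $E$ the $d$ users of $A_+\setminus\{j\}$ with the most pulls of $m$, and obtain $a$ from the oracle. We denote the corresponding $s$ by $N^{\min}_{j,m}$.

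\smallskip
\noindent\textit{\textbf{The recommendation.}} The index of an arm is the smaller of its two bounds, and $j$ pulls an arm of largest index. All ties are broken arbitrarily.

\smallskip
The description in \cite{kk} prints $\arg\min$ for $\arg\max$ and omits the factor $4$ from the self-experience width. On both points we follow the version that is analyzed there.

That description also lets $E$ be any $d$ users other than $j$ among the top $d+1$ for arm $m$, ties included. We call this the \emph{free choice} of $E$. Our proof covers it when there are $d+1$ helpers. With only $d$ helpers it can give unbounded regret (Example \ref{ex:free}).

\section{Analysis of CFUCB}\label{sec:analysis}

Let $\delta$ be the smallest positive gap of a user in $A_+$; if there is none, the regret is zero. Let $\bar c\ge1$ bound all the $c_{j,m}$, and set
\[
\epsilon=\frac{\delta}{20\bar c},\qquad h=\frac{20}{\delta^2}.
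\]
The first lemma concerns the rewards alone and does not involve the algorithm.

\begin{lemma}\label{lem:L}
Let $L$ be the least positive integer such that
\begin{equation}\label{eq:L}
|\overline Y_{i,m}[s]-\mu_{i,m}|\le\epsilon+\sqrt{\frac{4\ln L}{s}}
\end{equation}
for all $i\in A_+$, $m\in M$ and $s\ge1$. Then $\E L\le\lambda:=1+4\sqrt{|A||M|}/\epsilon$.
\end{lemma}

Once $L$ is fixed, the usual optimism argument is deterministic.

\begin{lemma}\label{lem:pull}
Suppose that $j\in A_+$ pulls a suboptimal arm $m$ at her $n$th arrival, where $n\ge L$. Just before that pull,
\[
N_{j,m}\le h\ln n\quad\text{and}\quad N^{\min}_{j,m}\le\tfrac58C_{j,m}\ln(dLn).
\]
Consequently, in her first $y\ge1$ arrivals, a user in $A_+$ pulls each suboptimal arm at most $L+h\ln y$ times.
\end{lemma}

These statements explain why the regret is bounded. By the $n$th arrival of $j$, each helper has arrived at least about $C\ln n$ times. She seldom errs, so she has pulled $m$ at least about $\frac34C\ln n$ times. A further pull of $m$ by $j$ requires some helper's count to be at most about $\frac58C\ln n$. This bounds $\ln n$, and the errors of $j$ number at most $L+h\ln n$.

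To record the constants, put $b=1+|M|h\ln(1+4|M|h)$ and
\[
\Psi_{j,m}(\ell)=\ell+11h\ln(2d\ell)+\frac{8h(|M|\ell+b)}{C_{j,m}} .
\]
Let $K=h+\max\Psi_{j,m}(\lambda)$, the maximum being over $j\in A_+$ and $m$ with $\Delta_{j,m}>0$.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:oracle} and \ref{as:arrival} hold, and let $j\in A_+$. For every arm with $\Delta_{j,m}>0$, almost surely
\begin{equation}\label{eq:path}
N_{j,m}(\infty)\le\Psi_{j,m}(L)+h\ln Q_{j,m}.
\end{equation}
For every $T$ and every admissible $k$,
\begin{equation}\label{eq:main}
\E[\Reg_j(T)]\le\sum_{m\in M}\Delta_{j,m}\bigl(K+h\ln(1+6|A|\sqrt k)\bigr).
\end{equation}
In particular, \eqref{eq:kk} holds for every admissible $k\ge k_0:=\max\{2K,36h^2\}$, and the total expected regret of $A_+$ is bounded in $T$. If each pair $(j,m)$ has $d+1$ helpers, the same holds under the free choice of $E$.
\end{proposition}

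\section{Conclusions}

Bounded regret for CFUCB follows from one union bound on the rewards, one tail bound on the arrivals, and the inequality $\frac34>\frac58$. The resulting bound grows logarithmically in $k$, whereas \eqref{eq:kk} grows linearly. By \eqref{eq:path}, the rate $n^{-2}$ in Assumption \ref{as:arrival} can be replaced by any condition that gives $\E\ln Q_{j,m}<\infty$. No independence is needed between different reward sequences, or between rewards and arrivals.

\section{Related works}

The model, the algorithm and the bounded regret statement are due to Kang and Kumar \cite{kk}. So is the plan of using the self-experience bound to control the helpers and the counterfactual bound to stop the errors of $j$. Lemma \ref{lem:pull} is a pathwise form of their necessary condition for a wrong pull, which descends from the analysis of UCB \cite{auer}. What we add is the reduction to $L$ and $Q$, which makes the plan work across different clocks.

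The step from logarithmically many errors to many free samples appears in Lattimore and Munos \cite{lm} for structured bandits. Wu, Yang and Shen \cite{wu} use it for diverse contexts, together with a dyadic division of time. Free observations are studied in \cite{degenne}, and free exploration among heterogeneous agents in \cite{wang}. These works analyze other algorithms and do not contain Proposition \ref{prop:main}.

Two devices in Lemma \ref{lem:L} are borrowed. Adding a slack $\epsilon$ so that a union bound over sample sizes converges comes from the proof of \cite[Theorem 8.1]{ls}. Bounding the regret through a random variable that measures the worst deviation occurs in \cite[Chapter 9]{ls} and in \cite{ocucb}.

\onecolumn

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
Fix a helper $i$ and an integer $n\ge1$. Let $G(t)$ be the event $N_i(t)+1\le C\ln(n/d)$, and put $p_n=P(G(S_j(n)))$. By \eqref{eq:q}, the events $G(t)$ and $N_j(t)\ge n$ together imply $N_i(t)<q(N_j(t))$. Under reading (a), this gives $p_n^2\le p_n\le k/n^2$. Under reading (b), let $g(t)=P(G(t))$ and let $S,S'$ be independent copies of $S_j(n)$. By symmetry and $g\le 1$,
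\[
p_n^2=\E[g(S)g(S')]\le2\,\E[g(S)\mathbf 1\{S'\le S\}]
=2\int_0^\infty g(t)\,P(N_j(t)\ge n)\,dF_j^{(n)}(t)\le\frac{2k}{n^2}.
\]
In both cases $p_n\le\sqrt{2k}/n$.

If $Q>x\ge1$, the inequality in \eqref{eq:Q} fails for some helper $i$ and some $n>x-1$. Choose $r$ with $2^r\le n<2^{r+1}$. Then $2^r>x/2$ and $N_i(S_j(2^r))+1\le C\ln(2^r/d)$. Therefore
\[
P(Q>x)\le|A|\sqrt{2k}\sum_{r:\,2^r>x/2}2^{-r}\le\frac{6|A|\sqrt k}{x}.
\]
The claim follows by splitting $\E\ln Q=\int_1^\infty P(Q>x)\,dx/x$ at $x=1+6|A|\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
The count $X=|A_+\cap A_m|$ is binomial. Markov's inequality and $\ln2<3/4$ give
\[
P(X\le d)\le2^d\,\E2^{-X}=2^d\Bigl(1-\frac1{2|M|}\Bigr)^{|A_+|}
\le\exp\Bigl(\frac{3d}4-\frac{|A_+|}{2|M|}\Bigr)\le\frac{\gamma}{|M|}.
\]
Now sum over $m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:L}]
For an integer $\ell\ge1$, the tail bound \eqref{eq:tail} and a union bound give
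\[
P(L>\ell)\le|A||M|\sum_{s\ge1}2e^{-s\epsilon^2/2-2\ln\ell}\le\frac{\kappa}{\ell^2},
\qquad\kappa=\frac{4|A||M|}{\epsilon^2}.
\]
Hence $\E L\le1+\int_0^\infty\min(1,\kappa/x^2)\,dx=1+2\sqrt\kappa=\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pull}]
Write $\Delta=\Delta_{j,m}$. For any arm and either of its bounds with $s\ge1$, \eqref{eq:L} shows that the sum in \eqref{eq:U} differs from that arm's mean for $j$ by at most $\Delta/20+\|a\|_1\sqrt{4\ln L/s}$. Since $n\ge L$, both bounds of an optimal arm are at least $\mu_{j,m}+\Delta-\Delta/20$. Arm $m$ is pulled, so both of its bounds are at least this large too. For each of them, either $s=0$ or
\[
\frac9{10}\Delta\le\|a\|_1\frac{\sqrt{4\ln L}+\sqrt{2\ln|E|+4\ln n}}{\sqrt s}
\le\|a\|_1\sqrt{\frac{8\ln(|E|Ln)}{s}} .
\]
In either case $s\le10\|a\|_1^2\Delta^{-2}\ln(|E|Ln)$. For the self-experience bound this is at most $20\Delta^{-2}\ln n\le h\ln n$. For the counterfactual bound it is at most $\frac58C_{j,m}\ln(dLn)$.

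For the final claim, consider the user's last pull of $m$ among her first $y$ arrivals. If it precedes her $L$th arrival, there are fewer than $L$ pulls in all. Otherwise there are at most $1+h\ln y$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
Fix $m$ with $\Delta_{j,m}>0$, and a sample path on which $L$ and $Q=Q_{j,m}$ are finite. Suppose that $j$ pulls $m$ at her $n$th arrival, where $n\ge\max(L,Q)$.

Let $i$ be a helper, and let $y$ be her number of arrivals so far. Her only optimal arm is $m$. If $y\ge1$, Lemma \ref{lem:pull} and the inequality $\ln y\le\ln u+y/u$, with $u=1+4|M|h$, give
\[
N_{i,m}\ge y-|M|(L+h\ln y)\ge\tfrac34y-|M|L-(b-1).
\]
The last expression is also a lower bound when $y=0$. By \eqref{eq:Q}, $y\ge C\ln(n/2d)-1$.

The set $E$ consists of the $d$ users other than $j$ with the most pulls of $m$. So $N^{\min}_{j,m}$ is at least the smallest count among the $d$ helpers. Under the free choice, it is at least the smallest count among the $d+1$ helpers. Together with Lemma \ref{lem:pull}, this gives
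\[
\tfrac34C\ln\frac{n}{2d}-|M|L-b\;\le\;N^{\min}_{j,m}\;\le\;\tfrac58C\ln(dLn).
\]
Multiplying by $8/C$ and rearranging, we get
\[
\ln n\le R:=11\ln(2dL)+\frac{8(|M|L+b)}{C}.
\]
Since $L\le e^R$, every pull of $m$ by $j$ occurs within her first $Qe^R$ arrivals. By Lemma \ref{lem:pull} there are at most $L+hR+h\ln Q$ such pulls, which is \eqref{eq:path}.

The function $\Psi_{j,m}$ is increasing and concave, so $\E\Psi_{j,m}(L)\le\Psi_{j,m}(\lambda)$ by Lemma \ref{lem:L}. With Lemma \ref{lem:Q}, this proves \eqref{eq:main}. Finally, if $k\ge k_0$, then
\[
K+h\ln(1+6|A|\sqrt k)\le K+6h|A|\sqrt k\le\frac k2+k|A|\le\frac{\pi^2k|A|}{6},
\]
which gives \eqref{eq:kk}.
\end{proof}

\begin{remark}
In \cite{kk} the coefficient norm in $C$ carries a time subscript, although $q$ is treated as a fixed function. We have read that norm as the constant $c_{j,m}$. Under reading (a) one may instead use the norm in force at each arrival, provided these norms lie in a compact subinterval of $(0,\infty)$. Define $Q$ by \eqref{eq:Q} with this varying $C$. Then \eqref{eq:q} and a union bound give $P(Q>x)\le|A|k\sum_{n>x-1}n^{-2}$ for $x\ge1$, so $\E\ln Q<\infty$. The comparison above uses $C$ at a single arrival. Thus \eqref{eq:path} holds with the infimum of $C$ in $\Psi_{j,m}$, and the expected regret is again bounded.
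\end{remark}

\section{The statement of the result: details}\label{sec:examples}

In all three examples $d=1$, there are two arms, and $\mu_{j,m}=\phi_j\beta_m$ with $\beta=(2,1)$. The oracle's coefficient for expressing user $j$ through user $i$ is $\phi_j/\phi_i$. Since $B\ln y\le y/2+B\ln(2B)$, we have
\begin{equation}\label{eq:qup}
q(x)\le2C\ln x+2B\ln(2B).
\end{equation}

\begin{example}[The least admissible $k$ does not suffice in \eqref{eq:kk}]\label{ex:k}
Take two users with $\phi=(1,-\eta)$, where $1/\eta$ is a large integer, and let all noises be independent standard Gaussians. Each user is the other's helper. User 2 arrives at times $1,2,\dots$. User 1 arrives at fixed non-integer times, with $N_1(n)=\lceil160\ln(2n)\rceil$ for integers $n\ge1$. The arrivals are deterministic, so readings (a) and (b) agree.

For $j=2$ we have $B=C=16$. Then \eqref{eq:qup} gives $q(n)\le32\ln(32n)\le N_1(n)$, and the integral in \eqref{eq:arrival} vanishes. For $j=1$ we have $B=C=16\eta^{-2}$. At the $y$th arrival of user 1, user 2 has arrived at least $\frac12e^{(y-1)/160}-1$ times. By \eqref{eq:qup}, the integral vanishes unless $y=O(\ln(1/\eta))$. So some $k=O(\ln^2(1/\eta))$ is admissible, and with this $k$, \eqref{eq:kk} would give $\E N_{2,1}(T)=O(\ln^2(1/\eta))$.

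Put $T=\eta^{-3}$ and consider four independent events:
\begin{enumerate}
\item[(i)] $Y_{1,1}(1)<-2-\sqrt{4\ln N_1(T)}$;
\item[(ii)] $\overline Y_{1,2}[s]\ge-2$ for all $s$;
\item[(iii)] $\overline Y_{2,1}[s]\ge-2\eta-\sqrt{3\ln T/s}$ for all $s\le T$;
\item[(iv)] $\overline Y_{2,2}[s]\le-\eta$ for all $s\le T$.
\end{enumerate}
Event (i) has probability at least $(\ln T)^{-O(1)}$. By \eqref{eq:tail} and union bounds, (ii) and (iii) each have probability at least $1/2$. Sparre Andersen's theorem \cite[Chapter XII]{feller} says that a random walk with continuous symmetric steps stays negative for its first $T$ steps with probability $\binom{2T}{T}4^{-T}$. So (iv) has probability at least $1/(2\sqrt T)$.

Suppose that all four events occur. Up to time $T$, the index of arm 2 for user 1 is at least $-2$, by (ii) and (iv). After one pull of arm 1, her index for arm 1 is below $-2$, by (i). She therefore pulls arm 1 at most once. It follows that the counterfactual bound of user 2 for arm 1 stays positive.

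Now let $T/2\le n\le T$, and suppose that $N_{2,1}\le\eta^{-2}$ at the $n$th arrival of user 2. By (iii), her self-experience bound for arm 1 is at least
\[
\eta\bigl(-2+\sqrt{4\ln(T/2)}-\sqrt{3\ln T}\bigr)>0 .
\]
She has pulled arm 2 at least $T/3$ times, so by (iv) its index is at most $-\eta+\sqrt{12\ln T/T}<0$. She therefore pulls arm 1. Hence $N_{2,1}(T)\ge\eta^{-2}$ on the four events, and
\[
\E N_{2,1}(T)\ge\eta^{-1/2}\bigl(\ln(1/\eta)\bigr)^{-O(1)} .
\]
This contradicts \eqref{eq:kk} for small $\eta$. The cause is issue (2): event (i) is rare only in the clock of the slow user.
\end{example}

\begin{example}[The free choice of $E$ with only $d$ helpers]\label{ex:free}
Take $\phi=(1,-1,-1)$, no noise, and arrivals in cyclic order. Assumption \ref{as:arrival} holds by \eqref{eq:qup}. For arm 1, let users 2 and 3 consult each other whenever the free choice permits.

Suppose that both pull arm 1 only finitely often. One of them ends with a count no larger than the other's, and so consults the other from some time on. Both of her bounds for arm 1 then tend to infinity or are infinite. Her self-experience bound for arm 2 tends to $-1$. She must pull arm 1 again, a contradiction. So the total regret is unbounded.
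\end{example}

\begin{example}[An unconditional probability with dependent arrivals]\label{ex:dep}
Take $\phi=(1,-1)$, no noise, and a deterministic rule for ties. Arrivals come in blocks: block $r$ consists of $n_r$ arrivals of user 2 followed by $n_r$ arrivals of user 1. While user 2 arrives alone and avoids arm 1, both of her bounds for that arm grow without limit, as in Example \ref{ex:free}. We can therefore choose $n_1,n_2,\dots$ in turn so that she pulls arm 1 in every block. Her regret is unbounded.

Spread block $r$ evenly over an interval of length $\tau_r=(n_1+\dots+n_r)^{-2}$ that starts at a uniformly random point of $[2r,2r+1]$. At a fixed time $t\in[2r,2r+2]$, a block is in progress with probability at most $\tau_r$. Otherwise $N_1(t)=N_2(t)\ge r-1$, and for large $r$ the event in \eqref{eq:arrival} fails, by \eqref{eq:qup}. So if a user's $n$th arrival lies in a late block $r$, the unconditional integral is at most $\tau_r\le n^{-2}$. Thus \eqref{eq:arrival} holds with some finite $k$.
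\end{example}

\end{document}
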